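# Separation by Invariant Hyperplanes: a Classification of Finitely Generated Linear Groups, Embedding Theorems and Applications to Vector Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which groups two disjoint invariant convex sets, one of them algebraically open, can always be separated by an invariant hyperplane. These are the Tychonoff groups of Furstenberg. We prove that a finitely generated linear group over any field is Tychonoff if and only if every element of its commutator subgroup has stable word length zero. We give an exact criterion for all virtually solvable groups, and a criterion in terms of Euclidean motions for finitely generated metabelian groups and for polycyclic groups. We show that the subgroups of Tychonoff groups are exactly the amenable groups, and that a finitely presented Tychonoff group need not be elementary amenable. Farkas and Fritz John-type theorems follow for ordering cones with nonempty algebraic interior.

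**Keywords:** Separation theorem; Invariant hyperplane; Amenability; Tychonoff group; Linear group; Farkas theorem.

## 1. Introduction

Invariant Hahn-Banach theorems are usually proved by averaging over an amenable semigroup. Boccuto [1] uses this method to separate invariant convex subsets of a product $X\times R$ by an invariant affine manifold, and deduces multiplier rules. There the action on $R$ is trivial, and a qualification condition keeps the orbits of the relevant functionals bounded. The classical separation theorem needs neither a product structure nor such a condition. Its invariant version is harder, because orbits of functionals may grow exponentially, and amenability no longer suffices.

In dual form, the problem is to find an invariant ray in a cone with compact base. Krein and Rutman [2] solved it for commuting operators. Furstenberg [3] called a group *Tychonoff* if such a ray always exists. Nilpotent groups are Tychonoff (Margulis [4], Conze and Guivarc'h [5]). The latter authors also studied connected solvable Lie groups, among which the motion group of the plane is the basic counterexample. For discrete groups, Grigorchuk [6] treated certain semidirect products $\mathbb Z^n\rtimes\mathbb Z$ and proved that every infinite finitely generated Tychonoff group maps onto $\mathbb Z$. Later discussions are in Monod [7] and Tal [8]. To our knowledge, no classification of the discrete linear or solvable Tychonoff groups has been given.

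Our main result (Theorem 3.6) states that, for a finitely generated linear group $G$ over any field, the following are equivalent:

- the invariant separation theorem holds for $G$;
- $G$ is virtually solvable, and every action of $G$ by Euclidean motions whose linear part fixes no nonzero vector has a fixed point;
- the word length of $g^n$ is $o(n)$ for every $g\in[G,G]$.

The same Euclidean test decides the question for finitely generated metabelian groups (Theorem 3.5). It is insufficient for general solvable groups, for which Theorem 3.2 gives the exact obstruction. Theorem 3.1 transfers these results to subsemigroups of groups.

Beyond these classes, Tychonoff groups are abundant. Every amenable group embeds in one, and every countable elementary amenable group embeds in a finitely generated one (Theorem 3.11). Some finitely presented Tychonoff group is not elementary amenable (Theorem 3.9).

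## 2. Preliminaries

All groups are discrete. A *linear group* is a subgroup of $GL_n(F)$ for some field $F$. As in [1], $Z^{(0)}$ denotes the algebraic interior of a subset $Z$ of a real vector space. We call $Z$ *algebraically open* iff $Z=Z^{(0)}$.

A monoid $S$ has the *separation property* iff the following holds. Let $S$ act by affine maps on a real vector space $X$. Let $A,B\subset X$ be disjoint nonempty convex sets, with $A$ algebraically open and $sA\subset A$, $sB\subset B$ for all $s\in S$. Then there is an affine function $L:X\to\mathbb R$ with

$$L>0\text{ on }A,\qquad L\le0\text{ on }B,\qquad L\circ s\in\,]0,\infty[\,\cdot L\quad(s\in S).\tag{1}$$

Given the first two conditions, the third says that the hyperplane $\{L=0\}$ is invariant. A function satisfying the third condition is called *semi-invariant*.

A *length function* on a group $G$ is a map $\ell:G\to[0,\infty[$ with $\ell(e)=0$, $\ell(g^{-1})=\ell(g)$ and $\ell(gh)\le\ell(g)+\ell(h)$. If $G$ is finitely generated, every length function is bounded by a multiple of the word length $|\cdot|$, and we put $\tau(g):=\lim_n|g^n|/n=\inf_n|g^n|/n$.

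For a normal subgroup $K$ of $G$, let $K^\vee:=\operatorname{Hom}(K,\mathbb R)$, with pointwise convergence and the action $(g\lambda)(k):=\lambda(g^{-1}kg)$. We say that $\lambda\in K^\vee$ is *dominated by* $\ell$ iff $|\lambda|\le\ell$ on $K$. Then every $g\lambda$ is dominated by $\ell$ too, since $n|\lambda(g^{-1}kg)|\le n\ell(k)+2\ell(g)$ for all $n$. Moreover, the function $\varphi_\lambda(x):=\inf_{k\in K}(\ell(kx)-\lambda(k))$ is at least $-\ell(x)$ and satisfies

$$\varphi_\lambda(kx)=\varphi_\lambda(x)+\lambda(k),\qquad|\varphi_\lambda(xg)-\varphi_\lambda(x)|\le\ell(g)\qquad(k\in K;\ x,g\in G).\tag{2}$$

Let $G$ act by continuous linear maps on a Hausdorff locally convex space. A *$G$-cone* is a closed invariant convex cone $C\ne\{0\}$ admitting a continuous linear functional $\nu$, positive on $C\setminus\{0\}$, such that $C_1:=\{v\in C:\nu(v)=1\}$ is compact. It has the length function

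$$\ell_C(g):=\max_{v\in C_1}|\log\nu(gv)|.$$

An *eigenvector* (resp. *fixed vector*) of a subgroup is a nonzero element of $C$ whose ray is preserved (resp. which is fixed) by that subgroup. The group $G$ is *Tychonoff* iff it has an eigenvector in every $G$-cone.

By compactness, every $G$-cone contains a minimal one. For the same reason, if each member of a directed family of subgroups has an eigenvector (resp. fixed vector), then so does their union.

For $K$ normal and $\lambda\in K^\vee$, set

$$C_\lambda:=\{v\in C:kv=e^{\lambda(k)}v\text{ for all }k\in K\},\qquad\Sigma(K,C):=\{\lambda:C_\lambda\ne\{0\}\}.$$

The set $\Sigma(K,C)$ is a continuous image of a closed subset of $C_1$, so it is compact. Its elements are dominated by $\ell_C$. It is $G$-invariant, because $gC_\lambda=C_{g\lambda}$.

The next two lemmas are essentially known (compare [9] for the first and [3-6] for the second).

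**Lemma 2.1.** *Let $G/K$ be amenable, and let $\lambda\in K^\vee$ be $G$-fixed and dominated by a length function $\ell$ on $G$. Then $\lambda$ extends to some $\chi\in G^\vee$ dominated by $\ell$.*

**Proof.** By (2), $x\mapsto\varphi_\lambda(xg)-\varphi_\lambda(x)$ is a function on $G/K$ bounded by $\ell(g)$. Let $\chi(g)$ be its average under a fixed right invariant mean. Right invariance makes $\chi$ a homomorphism. For $g\in K$ the function equals $\lambda(xgx^{-1})=\lambda(g)$. □

**Lemma 2.2.**

(a) *Tychonoff groups are amenable, and their quotients are Tychonoff.*

(b) *If $G/K$ is Tychonoff and $\Sigma(K,C)$ contains a $G$-fixed point, then $G$ has an eigenvector in $C$.*

(c) *If $K$ is locally finite and $G/K$ is locally nilpotent, then $G$ is Tychonoff.*

**Proof.** (a) An eigenvector in the cone of positive functionals on $\ell^\infty(G)$ is a multiple of an invariant mean. The claim on quotients is clear.

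(b) Let $\lambda$ be the fixed point, and extend it to $\chi$ by Lemma 2.1. The operators $e^{-\chi(g)}g$ make $C_\lambda$ a $G/K$-cone in its linear span.

(c) First let $G$ be nilpotent and $C$ minimal. By the Schauder-Tychonoff theorem, a central element has an eigenvector. The corresponding cone of eigenvectors is $G$-invariant, so it equals $C$. Thus the centre acts by scalars, and we conclude by (b) and induction on the nilpotency class. Compactness gives the locally nilpotent case. Finally, summing over finite subgroups and using compactness gives $0\in\Sigma(K,C)$ for locally finite $K$, so (b) applies. □

## 3. The Main Results

We first relate separation to cones. For groups this is a routine duality.

**Theorem 3.1.**

(a) *A group has the separation property if and only if it is Tychonoff.*

(b) *Let $S$ be a submonoid of a group $G$, generating $G$ as a group. Then $S$ has the separation property if and only if $G$ is Tychonoff and $Ss\cap St\ne\emptyset$ for all $s,t\in S$.*

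**Proof.** (a) Given $A$ and $B$, let $C$ be the cone of affine functions which are $\ge0$ on $A$ and $\le0$ on $B$, with pointwise convergence. By the classical separation theorem, $C\ne\{0\}$. Let $a\in A$ and $x\in X$. There is $r>0$ with $a\pm r(x-a)\in A$, so $|L(x)-L(a)|\le L(a)/r$ for all $L\in C$. Hence nonzero elements of $C$ are positive on $A$, and $\nu(L):=L(a)$ defines a compact base. An eigenvector for the action $L\mapsto L\circ g^{-1}$ satisfies (1).

Conversely, let $C\subset E$ be a $G$-cone. Take $X=E'$, $B=\{0\}$ and $A=\{x\in X:x>0\text{ on }C_1\}$, and let $L$ satisfy (1). Since $A$ is a cone, $L$ is linear. Normalize it by $L(\nu)=1$. Then $L(x)\le\max_{C_1}x$ for all $x\in X$. As $C_1$ is compact and convex, $L$ is the evaluation at a point of $C_1$, and this point is an eigenvector.

(b) Suppose $S$ has the separation property. Then so does $G$. Let $S$ act on $\ell^\infty(S)$ by right translations and separate $\{f:\inf f>0\}$ from $\{0\}$. We obtain a right invariant mean. It gives mass one to every $Ss$, so any two of these sets meet.

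For the converse, take $C$ and $\nu$ as in the first part of (a). For $s\in S$, compactness gives $c_s>0$ with $c_s^{-1}\nu(L)\le\nu(L\circ s)\le c_s\nu(L)$ on $C$. Put

$$\widehat C:=\{F:G\to C\ :\ F(gs)=F(g)\circ s\text{ for all }g\in G,\ s\in S\}.$$

Since $S$ generates $G$, each $\nu(F(g))$ is at most $\nu(F(e))$ times a constant depending only on $g$. So $\{F\in\widehat C:\nu(F(e))=1\}$ is compact.

This set is also nonempty. By the intersection hypothesis, the sets $s^{-1}S$ form a directed family with union $G$. Fix $L\in C_1$ and define $F_s(s^{-1}t):=(L\circ t)/\nu(L\circ s)$ for $t\in S$. These functions satisfy the defining relation on their domains. They therefore eventually obey the above bound at each $g$, and have a cluster point in $\widehat C$ with $\nu(F(e))=1$.

Thus $\widehat C$ is a $G$-cone under left translations. If $F$ is an eigenvector, then $F(e)\circ s=F(s)$ is a positive multiple of $F(e)$, so $F(e)$ satisfies (1). □

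An *obstruction* for $G$ consists of a normal subgroup $K$ and a nonempty compact $G$-invariant set $\Sigma\subset K^\vee$ without $G$-fixed points, whose elements are dominated by a common length function on $G$.

**Theorem 3.2.** *A Tychonoff group has no obstruction. The converse holds if every nontrivial quotient of the group has a nontrivial normal Tychonoff subgroup. In particular, a virtually solvable group is Tychonoff if and only if it has no obstruction.*

**Proof.** Let $(K,\Sigma)$ be an obstruction, with length function $\ell$. Consider the functions $f\ge0$ on $G$ with $f(xg)\le e^{\ell(g)}f(x)$ for all $x,g$. They form a $G$-cone $P$ under $(gf)(x):=f(g^{-1}x)$, with $\nu(f)=f(e)$. The set $W:=P_1\cap\bigcup_{\lambda\in\Sigma}P_\lambda$ is compact. It is nonempty, since $e^{-\varphi_\lambda}\in P_\lambda$ by (2). Its closed convex hull is the base of a $G$-cone $C$.

Suppose $f\in C_1$ and $gf=e^{\chi(g)}f$ for all $g\in G$. Writing $f$ as the barycentre of a measure on $W$, we get a Radon probability measure $\mu$ on $\Sigma$ with

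$$e^{\chi(k)}=\int_\Sigma e^{\lambda(k)}\,d\mu(\lambda)\qquad(k\in K).$$

Using this for $k$ and $k^2$, we see that the integrand has variance zero. Hence every point of the support of $\mu$ equals $\chi|_K$, which is $G$-fixed. This is a contradiction, so $G$ is not Tychonoff.

Conversely, let $C$ be a minimal $G$-cone without eigenvectors. The elements acting on $C$ by scalars form a proper normal subgroup $Z$. Choose a nontrivial normal Tychonoff subgroup $K/Z$ of $G/Z$. By Lemma 2.2(b), $\Sigma(K,C)\ne\emptyset$. If it contained a $G$-fixed point $\lambda$, minimality would give $C_\lambda=C$, that is $K\subset Z$. So it is an obstruction.

Finally, a nontrivial virtually solvable group has a nontrivial normal subgroup which is abelian or finite. □

We now show that for many groups a finite-dimensional test suffices. We say that $G$ has *property* (E) iff every action of $G$ by affine isometries on a finite-dimensional Euclidean space, whose linear part fixes no nonzero vector, has a fixed point. Part (a) below extends the classical example of the plane motion group.

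**Lemma 3.3.**

(a) *Every Tychonoff group has* (E).

(b) *If $G$ has* (E) *and $G_0$ has finite index in $G$, then $G_0$ has* (E)*, and every $\lambda\in G_0^\vee$ extends to $G$.*

**Proof.** (a) Write the action as $gy=\pi(g)y+b(g)$. Splitting it into a product, we may assume that $\pi$ is irreducible and nontrivial. Let $G$ act on the continuous functions on the unit sphere by

$$(gf)(\xi):=e^{\langle b(g),\xi\rangle}f(\pi(g)^{-1}\xi).$$

The dual cone of positive measures contains an eigenvector $\mu$, whose support is $\pi(G)$-invariant. The centroid of the convex hull of this support is fixed by $\pi(G)$, hence is $0$. By irreducibility, $0$ is then an interior point of that hull.

So $F(y):=\int e^{\langle y,\xi\rangle}d\mu(\xi)$ is strictly convex and tends to infinity, and it has a unique minimum point. Since $g$ carries $e^{\langle y,\cdot\rangle}$ to $e^{\langle gy,\cdot\rangle}$, the function $F\circ g$ is a positive multiple of $F$. Hence the minimum point is fixed.

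(b) Let $G_0$ act by affine isometries on a Euclidean space $Y$. Consider the maps $F:G\to Y$ with $F(hx)=hF(x)$ for $h\in G_0$. They form a Euclidean affine space, with squared distance $\sum_{G_0x}|F(x)-F'(x)|^2$, on which $G$ acts by right translations. Its fixed points are the constant maps with $G_0$-fixed value, and the same holds for the linear parts. Thus $G_0$ has (E).

Now let $G_0$ act on $Y=\mathbb R$ by the translations $\lambda$. The linear part of the induced action is a transitive permutation representation. Applying (E) to the quotient by the constant functions, we find $F$ such that $\chi(g):=F(xg)-F(x)$ does not depend on $x$. Then $\chi$ is a homomorphism extending $\lambda$. □

The next lemma is a Tauberian argument, akin to the criterion for expansiveness of algebraic actions in [10]. It uses Gelfand's theorem [11]: an invertible linear isometry of a complex Banach space with spectrum $\{1\}$ is the identity. We write $\mathbb T$ for the unit circle.

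**Lemma 3.4.** *Let $G$ be finitely generated and $G/N$ abelian. Each of the following statements implies the next.*

(a) *Some $\lambda\in N^\vee$ is dominated by a length function on $G$ and is not $G$-fixed.*

(b) *There are nontrivial homomorphisms $\zeta:G/N\to\mathbb T$ and $\theta:N\to(\mathbb C,+)$ with $\theta(gug^{-1})=\zeta(g)\theta(u)$ for all $g\in G$, $u\in N$.*

(c) *$G$ does not have* (E).

**Proof.** (a)⇒(b). Since $G/N$ is finitely presented, $N$ is generated by the conjugates of finitely many elements $u_1,\dots,u_r$. Let $Y$ be the Banach space of homomorphisms $\theta:N\to\mathbb C$ with

$$\|\theta\|:=\sup_{g,i}|\theta(gu_ig^{-1})|<\infty.$$

Its unit ball is compact for pointwise convergence, and $G/N$ acts on it by commuting isometries. Since $\lambda\in Y$, some $g_0$ acts nontrivially. By Gelfand's theorem, $g_0$ has a spectral value $z\in\mathbb T\setminus\{1\}$. The spectrum lies in $\mathbb T$, so $z$ is an approximate eigenvalue: there are unit vectors $\theta_n$ with $\|g_0\theta_n-z\theta_n\|\to0$.

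By commutativity, translating $\theta_n$ does not change this error. So we may assume $\max_i|\theta_n(u_i)|\ge1/2$. A pointwise cluster point is then a nonzero solution of $g_0\theta=z\theta$.

This eigenspace is again an invariant Banach space with pointwise compact unit ball. Repeat the last argument for each of the finitely many generators of $G$, using any spectral value on the current eigenspace. We obtain a common eigenvector with nontrivial unitary character, which is (b).

(b)⇒(c). Choose $g_0$ with $\zeta(g_0)\ne1$. Write $[g,h]=ghg^{-1}h^{-1}$ and put

$$b(g):=\frac{\theta([g,g_0])}{1-\zeta(g_0)}.$$

From $[gh,g_0]=g[h,g_0]g^{-1}[g,g_0]$ we get $b(gh)=b(g)+\zeta(g)b(h)$. Also $b=\theta$ on $N$. So $gy:=\zeta(g)y+b(g)$ is an isometric action on $\mathbb C$. It contains a nonzero translation, and its linear part fixes no nonzero vector. □

**Theorem 3.5.** *Let $G$ be finitely generated, with a normal Tychonoff subgroup $N$ such that $G/N$ is virtually abelian. Then $G$ is Tychonoff if and only if it has* (E)*. This applies to all finitely generated metabelian groups and all virtually polycyclic groups.*

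**Proof.** Necessity is Lemma 3.3(a). Assume (E). Let $G_0\supset N$ be normal of finite index with $G_0/N$ abelian, and let $C$ be a $G$-cone. The set $\Sigma(N,C)$ is nonempty, and its points are $G_0$-fixed by Lemmas 3.3(b) and 3.4. Lemma 2.2(b) gives $\Sigma(G_0,C)\ne\emptyset$.

The points of $\Sigma(G_0,C)$ extend to $G$ by Lemma 3.3(b), so they are $G$-fixed. As $G/G_0$ is finite, Lemma 2.2(b) yields an eigenvector of $G$.

For the last assertion, recall Mal'cev's theorem that polycyclic groups are virtually nilpotent-by-abelian [12]. □

We can now prove the classification.

**Theorem 3.6.** *For a finitely generated linear group $G$ over any field, the following are equivalent.*

(a) *$G$ has the separation property.*

(b) *$G$ is virtually solvable and has* (E).

(c) *$\tau(g)=0$ for every $g\in[G,G]$.*

**Proof.** (a)⇒(b). By Theorem 3.1 and Lemmas 2.2 and 3.3, $G$ is amenable and has (E). By the Tits alternative [13], a finitely generated linear group without nonabelian free subgroups is virtually solvable.

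(b)⇒(c). By the Lie-Kolchin-Mal'cev theorem [12], $G$ has a normal subgroup $G_0$ of finite index such that $N:=[G_0,G_0]$ is nilpotent. Let $g\in[G,G]$. Some power of $g$ lies in $G_0$, and Lemma 3.3(b) shows that every element of $G_0^\vee$ vanishes on it. Hence a further power $u$ lies in $N$. It suffices to prove $\tau(u)=0$.

We construct $\lambda\in N^\vee$, dominated by the word length of $G$, with $\lambda(u)=\tau(u)$. Let $(Z_i)$ be the upper central series of $N$, and put $N_i:=\langle u\rangle Z_i$. The group $N_{i+1}/Z_i$ is abelian, so $N_i$ is normal in $N_{i+1}$ with abelian quotient. On $N_0$ set $\lambda(u^n):=n\tau(u)$.

Suppose $\lambda$ is defined and dominated on $N_i$, and let $h\in N_{i+1}$, $k\in N_i$. By nilpotency, $h$ acts unipotently on $N_i^\vee$, so $(h^n\lambda)(k)$ is a polynomial in $n$. It is bounded by $|k|$, hence constant. Thus $\lambda$ is $N_{i+1}$-fixed, and Lemma 2.1 extends it to $N_{i+1}$. After finitely many steps we reach $N$.

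By Lemmas 3.3(b) and 3.4, $\lambda$ is $G_0$-fixed. By Lemma 2.1 it extends to $G_0$, and so it vanishes on $[G_0,G_0]$. Hence $\tau(u)=0$.

(c)⇒(a). We have $G\subset GL_n(F)$ with $F$ a finitely generated field. We use two facts from [13]:

- if a nonzero element of a finitely generated field is not a root of unity, then it has absolute value $\ne1$ under some embedding of that field into a local field;
- only finitely many roots of unity have degree at most $n$ over $F$.

Over a local field, the operator norm gives a length function $\log\max(\|g\|,\|g^{-1}\|)$. It grows linearly on the powers of any matrix with an eigenvalue of absolute value $\ne1$. So (c) forces all eigenvalues of elements of $[G,G]$ into one finite set of roots of unity.

On each composition factor of $\overline F^{\,n}$ for $[G,G]$, this group therefore has finitely many traces. By Burnside's theorem [12], its image there is finite. The kernel $N$ of the action on all the factors is unipotent, hence nilpotent, and has finite index in $[G,G]$.

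Let $C$ be a $G$-cone. By Lemma 2.2(c), $N$ has an eigenvector, with eigenvalues $e^{\lambda(u)}$. Since $\lambda$ is dominated by $\ell_C$, (c) gives $\lambda=0$. Summing over $[G,G]/N$, we get a fixed vector of $[G,G]$. Lemma 2.2(b) now gives an eigenvector of $G$. □

**Remark 3.7.** Neither criterion extends to all finitely generated solvable groups.

(i) Let $H$ be the integer Heisenberg group, with central generator $z$ and a noncentral element $x$. The group $(\mathbb Z/2)\wr H$ is Tychonoff by Lemma 2.2(c). The element $(\delta_e+\delta_x)z$ lies in its commutator subgroup. Its $n$-th power has $2n$ nonzero coordinates, so its stable length is positive.

(ii) Let $\omega=(3+4i)/5$, and let $M$ be the group of finitely supported sequences $(a_n)_{n\in\mathbb Z}$ in $\mathbb Z[\omega^{\pm1}]$. The shift and the map $(a_n)\mapsto(\omega^na_n)$ generate a nilpotent group $Q$, and their commutator is the scalar $\omega^{\pm1}$. Put $G:=M\rtimes Q$. The homomorphisms $a\mapsto\operatorname{Re}\sum a_nw_n$, with $w\in\mathbb T^{\mathbb Z}$, are dominated by $\ell(a,q):=\sum|a_n|$, and the scalar $\omega$ fixes none of them. They form an obstruction, so $G$ is not Tychonoff.

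However, $G$ has (E). Solvable orthogonal groups are virtually abelian, so any Euclidean action kills the second derived subgroup of some normal subgroup of finite index $m$. It therefore kills $m(\omega^{m^2}-1)^2M$. As $\omega$ is algebraic and not a root of unity, this subgroup contains a nonzero integer multiple of $M$. So the action factors through a group covered by Lemma 2.2(c), and Lemma 3.3(a) applies.

To leave the solvable setting, we use a weighted form of the averaging in [1].

**Lemma 3.8.** *Let $H$ be finitely generated and amenable, and let $C$ be an $H$-cone. Suppose that for every $\varepsilon>0$ there is $c$ with $\ell_C(h)\le\varepsilon|h|+c$ on $H$. Then $H$ has a fixed vector in $C$.*

**Proof.** Fix $v\in C_1$ and $\varepsilon>0$. Put

$$\varphi(h):=\log\nu(hv),\qquad\psi(h):=\inf_{g\in H}\big(\varphi(gh)+\varepsilon|g|\big).$$

Then $\varphi-c\le\psi\le\varphi$, and $|\psi(sh)-\psi(h)|\le\varepsilon$ for every generator $s$. The vectors $w_h:=e^{-\psi(h)}hv$ lie in the compact convex set $\{w\in C:1\le\nu(w)\le e^c\}$. Let $w$ be their barycentre under a left invariant mean. Since $sw_h=e^{\psi(sh)-\psi(h)}w_{sh}$, we have

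$$e^\varepsilon w-sw\in C,\qquad sw-e^{-\varepsilon}w\in C.$$

Normalize $w$ to lie in $C_1$ and take a cluster point as $\varepsilon\to0$. It is fixed, because $C\cap(-C)=\{0\}$. □

Let $\Gamma=\langle a,b,c,d\rangle$ be the first Grigorchuk group. Here $a$ exchanges the two halves of the binary tree, and $b=(a,c)$, $c=(a,d)$, $d=(e,b)$. The substitution $a\mapsto aca$, $b\mapsto d$, $c\mapsto b$, $d\mapsto c$ defines an injective endomorphism $\sigma$. Grigorchuk [14] proved that

$$\widetilde\Gamma:=\langle\Gamma,t\mid t^{-1}gt=\sigma(g),\ g\in\Gamma\rangle$$

is finitely presented and amenable, but not elementary amenable.

**Theorem 3.9.** *The group $\widetilde\Gamma$ is Tychonoff.*

**Proof.** Let $|\cdot|$ and $\|\cdot\|$ be the word lengths of $\Gamma$ and $\widetilde\Gamma$. Checking on generators, we find $\sigma(g)=(\rho(g),g)$, where $\rho$ is a homomorphism into the finite group $\langle a,d\rangle$. The elements $g=(g_0,g_1)$ with $g_0,g_1\in\ker\rho$ form a subgroup of finite index in $\Gamma$, and they satisfy $g=a\sigma(g_0)a\,\sigma(g_1)$. Hence $\|g\|\le\|g_0\|+\|g_1\|+O(1)$ for every $g\in\Gamma$, where $g_0,g_1$ are its sections.

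Iterating three times gives the first inequality below, where $v$ runs over the eight vertices of level three. The second is Grigorchuk's contraction estimate [15, Chapter VIII]:

$$\|g\|\le\sum_v\|g_v\|+O(1),\qquad\sum_v|g_v|\le\tfrac34|g|+O(1).$$

So the finite number $\kappa:=\limsup_{|g|\to\infty}\|g\|/|g|$ satisfies $\kappa\le\frac34\kappa$, and $\kappa=0$.

By Lemma 3.8, $\Gamma$ has a fixed vector in every $\widetilde\Gamma$-cone. So does each $t^n\Gamma t^{-n}$, and so does their increasing union. This union is normal with quotient $\mathbb Z$, and Lemma 2.2(b) concludes the proof. □

The next construction adapts the wreath product embeddings of B. H. and H. Neumann [16] and of Olshanskii and Osin [17]. We use involutions (elements of order at most two) so that the quotient is Tychonoff.

For a group $H$, let $H^+$ be the semidirect product of the group of functions $\mathbb Z\to H$ that are constant near $+\infty$ and near $-\infty$ with the isometry group $D_\infty$ of $\mathbb Z$. It is an extension of the direct sum $H^{(\mathbb Z)}$ by $(H\times H)\rtimes D_\infty$. Identify $H$ with the functions supported at $0$.

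Each $h\in H$ is the commutator of a step function and a unit translation. Also $h=f_1f_2$, where $f_1$ equals $h$ on $n\le0$ and $h^{-1}$ on $n\ge1$, while $f_2$ equals $h^{-1},e,h$ on $n<0$, $n=0$, $n>0$. Each $f_i$ is inverted by a reflection, so it is a product of two involutions.

Thus every element of $\widehat H:=H\cup H^+\cup H^{++}\cup\cdots$ is both a commutator and a product of four involutions. If $H$ is amenable or countable, so is $\widehat H$.

**Lemma 3.10.** *Let $(m_n)$ be a sequence in $M:=\widehat H$, and let $\Lambda:=(\mathbb Z/3)\wr\mathbb Z$. There is a group $W$ containing $M^{(\Lambda)}\rtimes\Lambda$ such that $M^{(\Lambda)}$ is normal and $W/M^{(\Lambda)}$ is Tychonoff. Moreover, $W$ has a finitely generated subgroup $W_0$ in which $m_n$, placed at the coordinate $e$, has word length $O(\log(n+1))$. If the sequence exhausts $M$, then $W_0=W$.*

**Proof.** We choose distinct $p_1,p_2,\dots\in\Lambda$ such that the elements $p_i^{-1}p_j$, $i\ne j$, are all different. Given $p_1,\dots,p_n$, the next point $p$ only has to avoid the equations

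$$p=p_ip_k^{-1}p_l,\qquad(p_i^{-1}p)^2=p_i^{-1}p_j.$$

Squaring is injective in $\Lambda$, because $1+x^k\ne0$ in the domain $\mathbb F_3[x^{\pm1}]$. So at most $n^3+n^2$ points are excluded. Since $\Lambda$ has exponential growth, we can arrange $|p_n|=O(\log(n+1))$. Translates of $P:=\{p_n\}$ by two different elements, on the left, meet in at most one point.

Write $m_n=[j_{8n-7}\cdots j_{8n-4},\ j_{8n-3}\cdots j_{8n}]$ with involutions $j_i$. Define $f:\Lambda\to M$ by $f(p_i)=j_i$ and $f=e$ outside $P$. In the unrestricted wreath product $M^\Lambda\rtimes\Lambda$, put $W_0:=\langle\Lambda,f\rangle$ and $W:=M^{(\Lambda)}W_0$.

The translates of $f$ are involutions which commute modulo $M^{(\Lambda)}$. So $W/M^{(\Lambda)}$ is a quotient of $(\mathbb Z/2)\wr\Lambda$. The latter is an extension of a locally finite group by $\mathbb Z$, hence Tychonoff.

Let $f_i(x):=f(p_ix)$. The supports of two different $f_i$ can meet only at $e$, and $f_i(e)=j_i$. Therefore $[f_{8n-7}\cdots f_{8n-4},\ f_{8n-3}\cdots f_{8n}]$ is $m_n$ placed at $e$. The remaining assertions follow. □

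Let SG be the smallest class of countable groups which contains the finitely generated groups of subexponential growth and is closed under extensions and unions of increasing sequences. By Chou [18], it contains all countable elementary amenable groups. Part (a) below uses the strong boundedness argument familiar from [19].

**Theorem 3.11.**

(a) *A group embeds in a (possibly uncountable) Tychonoff group if and only if it is amenable.*

(b) *Every group in* SG *embeds in a finitely generated Tychonoff group.*

**Proof.** (a) Necessity follows from Lemma 2.2(a). Let $H$ be amenable. By Lemma 3.10, any sequence in $H$ acquires word lengths $O(\log(n+1))$ in a finitely generated subgroup of an amenable overgroup. Treat all sequences of $H$ along a well-ordering, taking unions at limit steps. Iterate this operation $\omega_1$ times, and let $G$ be the union. Then $G$ is amenable, and every sequence in $G$ has been treated.

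Every length function $\ell$ on $G$ is bounded. Indeed, every sequence satisfies $\ell(g_n)=O(\log(n+1))$, so none satisfies $\ell(g_n)\ge n$ for all $n$. In a $G$-cone, the closed convex hull of a nonzero orbit is therefore compact and misses $0$. By amenability it contains a fixed vector.

(b) Call a sequence $(m_n)$ in a group $M$ a *test sequence* iff $M$ has a fixed vector in every $M$-cone $C$ with $\ell_C(m_n)=O(\log(n+1))$. Countably many sequences can be merged by placing the $n$-th term of the $j$-th sequence at position $2^{j-1}(2n-1)$. A logarithmic bound on the merged sequence gives one on each of them. We claim that every $M$ in SG has a test sequence.

If $M$ is finitely generated of subexponential growth, list it in order of word length (periodically if $M$ is finite). In the infinite case $\log(n+1)=o(|m_n|)$. In both cases Lemma 3.8 applies. For an extension, merge a test sequence of the normal subgroup $K$ with lifts of one for $M/K$, and apply the latter to the cone of $K$-fixed vectors. For an increasing union, merge the test sequences and use compactness. This proves the claim.

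Now let $H$ be in SG. Then so is $M=\widehat H$. Apply Lemma 3.10 to a test sequence merged with an enumeration of $M$. The resulting group $W$ is finitely generated and contains $H$.

Let $C$ be a $W$-cone. Each coordinate copy of $M$ is conjugate to the copy at $e$, so it has a fixed vector in every nonzero closed convex subcone that it preserves. The copies commute. By induction and compactness, $M^{(\Lambda)}$ has a fixed vector. Lemma 2.2(b) then gives an eigenvector of $W$. □

## 4. Applications

Let a group $G$ act linearly on $X$, preserving a convex cone $X^+\ni0$ with $(X^+)^{(0)}\ne\emptyset$, and order $X$ by this cone. Let $X_0$ be a nonempty convex set on which $G$ acts affinely, and let $U:X_0\to X$ be convex and equivariant. No interior point of $X^+$ is assumed to be fixed. We first obtain a Farkas-type alternative.

**Theorem 4.1.** *If $G$ is Tychonoff, then exactly one of the following holds.*

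(a) *$-U(x)\in(X^+)^{(0)}$ for some $x\in X_0$.*

(b) *There is a nonzero positive semi-invariant linear functional $L$ with $L(U(x))\ge0$ for all $x\in X_0$.*

*Conversely, if this alternative holds for all such data, then $G$ is Tychonoff.*

**Proof.** A nonzero positive functional is strictly positive on $(X^+)^{(0)}$, so (a) and (b) exclude each other. The set $A:=U(X_0)+(X^+)^{(0)}$ is convex, invariant and algebraically open. If (a) fails, then $0\notin A$. Separate $A$ from $\{0\}$ as in (1), and let $L$ be the linear part of the separating function. Then $L$ is semi-invariant and positive on $A$. Since $A+X^+\subset A$, it is a positive functional. Letting $\varepsilon\to0$ in $L(U(x)+\varepsilon z)>0$, with $z\in(X^+)^{(0)}$, gives (b).

Conversely, given a $G$-cone $C\subset E$, take $X=E'$ with the dual cone, and $U=0$. Then (a) fails, and (b) gives an eigenvector as in Theorem 3.1. □

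Next let $R$ be a partially ordered vector space with $(R^+)^{(0)}\ne\emptyset$, and let $V:X_0\to R$ be convex and invariant. The following Fritz John-type rule needs no constraint qualification.

**Theorem 4.2.** *Let $G$ be Tychonoff. Suppose that $U(x_0)\le0$, and that no $x\in X_0$ with $U(x)\le0$ satisfies $V(x_0)-V(x)\in(R^+)^{(0)}$. Then there are positive linear functionals $L:X\to\mathbb R$ and $L':R\to\mathbb R$, not both zero, with $L(U(x_0))=0$ and*

$$L'(V(x_0))\le L'(V(x))+L(U(x))\qquad(x\in X_0).$$

*The functional $L$ is semi-invariant, and it is invariant if $L'\ne0$.*

**Proof.** Apply Theorem 4.1 to $(U,V-V(x_0))$, with the trivial action on $R$. Alternative (a) fails, so we obtain $(L,L')$ satisfying the inequality. Taking $x=x_0$ gives $L(U(x_0))=0$. Finally, $(L\circ g,L')$ is a positive multiple of $(L,L')$, and the factor is $1$ when $L'\ne0$. □

For many groups the hypothesis of these theorems can now be checked by computation.

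**Corollary 4.3.** *Let $I$ be an ideal of $\mathbb Z[x_1^{\pm1},\dots,x_d^{\pm1}]$, and let $M$ be the quotient module. Then $M\rtimes\mathbb Z^d$ is Tychonoff if and only if $I$ has no common zero in $\mathbb T^d\setminus\{(1,\dots,1)\}$. Likewise, $\mathbb Z^n\rtimes_T\mathbb Z$ is Tychonoff if and only if $T$ has no eigenvalue in $\mathbb T\setminus\{1\}$.*

**Proof.** Take for $N$ the abelian normal factor. Such a zero or eigenvalue exists exactly when statement (b) of Lemma 3.4 holds, and in that case (E) fails. Otherwise Lemma 3.4 shows that the nonempty set $\Sigma(N,C)$ consists of fixed points, for every cone $C$. Then Lemma 2.2(b) applies. □

For example, the ideal $(4-x-x^{-1}-y-y^{-1})$ gives a Tychonoff group, while $(1+x-y)$ does not. The group $\mathbb Z\wr\mathbb Z$ is not Tychonoff either.

**Remark 4.4.** Algebraic interiors cannot be replaced by relative ones, even for $G=\mathbb Z$. Let a generator act on $\mathbb R^2$ by $(x_1,x_2)\mapsto(x_1+x_2,x_2)$, and let $p(x_1,0):=x_1$ on $D:=\mathbb R\times\{0\}$. A linear functional with $L\le p$ on $D$ has $L(1,0)=1$, while invariance forces $L(1,0)=0$. So Theorem 3.2 of [1] fails as stated. Taking the epigraph of $p$ and the origin shows the same for Theorem 3.4 of [1]. The algebraic complement chosen in the proof of the latter need not be invariant. We have used neither statement.

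## 5. Conclusions

We determined the finitely generated linear groups for which the classical separation theorem has an invariant version. We also gave exact criteria for virtually solvable groups, and reduced the case of subsemigroups of groups to that of groups. The only restriction that the property imposes on subgroups is amenability.

Two questions remain open here: whether every countable amenable group embeds in a finitely generated Tychonoff group, and whether a Tychonoff group can have intermediate growth.
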